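# Over Any Fixed Alphabet, k CSPs Reduce to Boolean k CSPs Within a Constant Differential Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Culus and Toulouse proved that, for constant integers $q>p\ge k\ge2$, $k$CSP-$q$ reduces to $k$CSP-$p$ while losing a factor of at most $(q-p+k/2)^k$ on the differential ratio. Together with a result of Nesterov, this makes 2CSP-$q$ approximable within factor $(2-\pi/2)/(q-1)^2$. Their proof constructs a family of combinatorial designs. We give a short proof that needs no designs: we build one averaged instance of $k$CSP-$p$, and apply Chebyshev's extremal inequality to one univariate polynomial. The resulting expansion is at least as large as any that the designs can certify. The argument also works for $2\le p<k$, so that 3CSP-$q$ is approximable within a constant differential factor for every constant $q$.

**Keywords:** Differential approximation · Optimization constraint satisfaction problems · Chebyshev polynomials

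## 1 Introduction

### 1.1 Optimization CSPs of Bounded Arity

Throughout, $k,p,q\ge2$ are constant integers, and $[q]$ stands for $\{1,\dots,q\}$. An instance $I$ of $k$CSP-$q$ asks to optimize over $x\in[q]^n$ a function

$$v(I,x)=\sum_{i=1}^m w_i\,P_i(x_{i_1},\dots,x_{i_{k_i}}),$$

where $w_i>0$, and each constraint $P_i$ is a rational-valued function of $k_i\le k$ distinct variables. Negating the functions $P_i$ if necessary, we assume that the goal is to maximize.

### 1.2 Known Differential Approximation Results

Let $\mathrm{opt}(I)$ and $\mathrm{wor}(I)$ be the maximum and the minimum of $v(I,\cdot)$. For $0<\rho\le1$, a solution $x$ is *$\rho$-approximate* if

$$v(I,x)\ge\rho\,\mathrm{opt}(I)+(1-\rho)\,\mathrm{wor}(I).$$

A *$\rho$-approximation algorithm* finds such a solution on every instance in polynomial time. A problem that admits one is *approximable within factor $\rho$*.

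By Nesterov's analysis [9] of the Goemans–Williamson algorithm [6], derandomized in [8], 2CSP-2 is approximable within factor $2-\pi/2$. We use this result in the form quoted in [3], and only for Corollaries 2 and 3.

Culus and Toulouse [3] reached larger alphabets by solving, for each $p$-element set $S\subseteq[q]$, the restriction of the instance to $S^n$. Their analysis requires $p\ge k$. It first translates the question into the existence of certain pairs of arrays. It then builds these arrays recursively, verifies them through an alternating binomial identity, and estimates their number of rows through further identities. Their later work [4] determines the best such arrays by means of a second family of designs and linear programming. We know of no earlier proof that avoids the arrays.

### 1.3 Outline

We use the notion of reduction of [3].

**Definition 1.** *A problem $\Pi$ D-reduces to a problem $\Pi'$ with expansion $\gamma>0$ if every $\rho$-approximation algorithm for $\Pi'$ yields a $\gamma\rho$-approximation algorithm for $\Pi$.*

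Let $T_k$ be the Chebyshev polynomial of degree $k$, and put

$$\Lambda(q,p,k)=\frac{1+T_k(2q/p-1)}{2}.$$

In Section 2, we show that $k$CSP-$q$ D-reduces to $k$CSP-$p$ with expansion $1/\Lambda(q,p,k)$ whenever $q>p\ge2$ (Theorem 1). The two main statements of [3] follow. In the first, one instance replaces the $O(q^p)$ instances of [3].

**Corollary 1.** *For all constant integers $q>p\ge k\ge2$, $k$CSP-$q$ D-reduces to $k$CSP-$p$ with expansion $1/(q-p+k/2)^k$, using a single instance of $k$CSP-$p$.*

**Corollary 2.** *For every constant $q\ge2$, 2CSP-$q$ has a $(2-\pi/2)/(q-1)^2$-approximation algorithm.*

Since Theorem 1 allows $p<k$, it also settles a case left open in [3].

**Corollary 3.** *For every constant $q\ge2$, 3CSP-$q$ has a $(2-\pi/2)/\big(q(2q-3)^2\big)$-approximation algorithm.*

Section 2 contains the whole proof. Section 3 adds two complements, on which the corollaries do not depend. The first shows that no pair of arrays certifies an expansion above $1/\Lambda(q,p,k)$. The second is a direct proof that the particular reduction of [3] has expansion $1/(q-p+k/2)^k$.

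The ingredients of Section 2 have all been used elsewhere. Restricting each variable to a random subset of the alphabet is a known device for the standard approximation measure; see [2] and the account in [3, Sect. 2]. Replacing each variable by several copies, and decoding through a random copy, is standard; see e.g. [10]. Dinur, Friedgut, Kindler and O'Donnell [5], and then Barak et al. [1], view the expected value of a noisy solution as a polynomial in the noise rate and apply extremal properties of Chebyshev polynomials to it. Linial and Nisan [7] use these polynomials for a related extrapolation problem. Our contribution is to combine these ideas into an alphabet reduction for the differential measure.

## 2 Reducing the Alphabet Size by Averaging

Fix $k\ge2$, $q>p\ge2$, and an instance $I$ of $k$CSP-$q$. Let $\mathcal P$ be the family of the $p$-element subsets of $[q]$. We write $N=\binom qp$ and $\Lambda=\Lambda(q,p,k)$.

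### 2.1 The Averaged Instance

For each $j\in[n]$ and each $S\in\mathcal P$, introduce a variable $y_{j,S}$ with domain $S$. Define an instance $J$ on these variables by

$$v(J,y)=\mathbb E\big[\,v\big(I,(y_{1,S_1},\dots,y_{n,S_n})\big)\big],\tag{1}$$

where $S_1,\dots,S_n$ are independent and uniform in $\mathcal P$.

In (1), a constraint of $I$ of arity $h\le k$ becomes the average of $N^h$ constraints of arity $h$. After identifying each domain $S$ with $[p]$, $J$ is therefore an instance of $k$CSP-$p$ with $Nn$ variables and at most $N^km$ constraints.

**Lemma 1.** *We have $\mathrm{wor}(J)\ge\mathrm{wor}(I)$. From any solution $y$ of $J$, one can compute in polynomial time a solution $x$ of $I$ with $v(I,x)\ge v(J,y)$.*

*Proof.* The first claim holds because $v(J,y)$ is an average of solution values of $I$. For the second, fix $S_1,\dots,S_n$ one after the other, each time choosing the set that maximizes the conditional expectation in (1). This expectation never decreases, and it is computed by summing at most $N^k$ terms per constraint of $I$. Return $x=(y_{1,S_1},\dots,y_{n,S_n})$. ∎

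### 2.2 Extrapolating to the Optimum

Recall that $T_0=1$, $T_1=z$ and $T_h=2zT_{h-1}-T_{h-2}$. These polynomials satisfy $T_h(\cos a)=\cos ha$ and $T_h(\cosh a)=\cosh ha$. In particular, $|T_h|\le1$ on $[-1,1]$ and $T_h\ge1$ on $[1,\infty)$. We need Chebyshev's classical inequality, whose usual proof we include.

**Property 1.** *If a real polynomial $\varphi$ of degree at most $k$ satisfies $0\le\varphi\le M$ on $[0,p/q]$, then $\varphi(1)\le\Lambda M$.*

*Proof.* The polynomial $\psi(z)=2\varphi\big((z+1)p/(2q)\big)-M$ satisfies $|\psi|\le M$ on $[-1,1]$. Let $\ell_0,\dots,\ell_k$ be the Lagrange basis for the decreasing nodes $z_i=\cos(i\pi/k)$. At $z=2q/p-1>1$, the number $\ell_i(z)$ has sign $(-1)^i=T_k(z_i)$. Hence

$$2\varphi(1)-M=\sum_{i=0}^k\psi(z_i)\ell_i(z)\le M\sum_{i=0}^kT_k(z_i)\ell_i(z)=M\,T_k(z).\qquad∎$$

The key observation is that $J$ can simulate a noisy copy of an optimal solution of $I$, provided that each coordinate is correct with probability at most $p/q$.

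**Lemma 2.** $\ \mathrm{opt}(I)-\mathrm{wor}(I)\le\Lambda\,\big(\mathrm{opt}(J)-\mathrm{wor}(I)\big)$.

*Proof.* Let $x^*$ be an optimal solution of $I$. For $t\in[0,1]$, let $X^t\in[q]^n$ have independent coordinates, where $X^t_j$ equals $x^*_j$ with probability $t$, and each other symbol with probability $(1-t)/(q-1)$. Put

$$\varphi(t)=\mathbb E\big[v(I,X^t)\big]-\mathrm{wor}(I).$$

These probabilities are affine in $t$, and a constraint reads at most $k$ coordinates. Thus $\varphi$ is a polynomial of degree at most $k$. Clearly $\varphi\ge0$ on $[0,1]$, and $\varphi(1)=\mathrm{opt}(I)-\mathrm{wor}(I)$.

Now let $0\le t\le p/q$. Draw a solution $y$ of $J$ as follows, independently for each pair $(j,S)$:

- if $x^*_j\in S$, then set $y_{j,S}=x^*_j$ with probability $tq/p$;
- in all remaining cases, pick $y_{j,S}$ uniformly in $S\setminus\{x^*_j\}$, which is nonempty since $p\ge2$.

Draw $S_1,\dots,S_n$ as in (1), independently of $y$. The $n$ symbols $y_{j,S_j}$ are then independent. The $j$th one equals $x^*_j$ with probability $(p/q)(tq/p)=t$, and by symmetry its other $q-1$ values are equally likely. So $(y_{1,S_1},\dots,y_{n,S_n})$ is distributed as $X^t$, and

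$$\varphi(t)=\mathbb E_y\big[v(J,y)\big]-\mathrm{wor}(I)\le\mathrm{opt}(J)-\mathrm{wor}(I).$$

Apply Property 1 with $M=\mathrm{opt}(J)-\mathrm{wor}(I)$. ∎

**Theorem 1.** *For all constant integers $k\ge2$ and $q>p\ge2$, $k$CSP-$q$ D-reduces to $k$CSP-$p$ with expansion $1/\Lambda(q,p,k)$. The reduction is deterministic, and uses one instance of $k$CSP-$p$ with $O(n)$ variables and $O(m)$ constraints.*

*Proof.* Compute a $\rho$-approximate solution $y$ of $J$, and derive $x$ from it by Lemma 1. By Lemmas 1 and 2,

$$\begin{aligned}
v(I,x)-\mathrm{wor}(I)&\ge\rho\,\mathrm{opt}(J)+(1-\rho)\,\mathrm{wor}(J)-\mathrm{wor}(I)\\
&\ge\rho\,\big(\mathrm{opt}(J)-\mathrm{wor}(I)\big)\\
&\ge(\rho/\Lambda)\,\big(\mathrm{opt}(I)-\mathrm{wor}(I)\big).\qquad∎
\end{aligned}$$

### 2.3 Resulting Approximation Guarantees

*Proof of Corollary 1.* Let $z=2q/p-1>1$. For $h\ge2$, the recurrence gives $T_h(z)\le2zT_{h-1}(z)-1$. Hence $T_k(z)\le2^{k-1}z^k-1$. Since $p\ge k$, we also have $z=1+2(q-p)/p\le(2/k)(q-p+k/2)$. Therefore

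$$\Lambda\le2^{k-2}z^k\le\frac{4^{k-1}}{k^k}\,(q-p+k/2)^k.$$

The factor $4^{k-1}/k^k$ equals $1$ for $k=2$, equals $16/27$ for $k=3$, and is at most $1/4$ for $k\ge4$. ∎

*Proof of Corollary 2.* The case $q=2$ is Nesterov's result. For $q>2$, apply Theorem 1 with $p=k=2$. As $T_2(z)=2z^2-1$, we have $\Lambda(q,2,2)=(q-1)^2$. ∎

*Proof of Corollary 3.* The case $q=2$ is [3, Proposition 1], whose argument we recall. Write the objective function $v$ over $\{-1,1\}^n$. Its even part $e(x)=(v(x)+v(-x))/2$ has degree at most 2, minimum at least $\min v$, and maximum at least $(\max v+\min v)/2$. So if $x$ is $\rho$-approximate for $e$, then the better of $x$ and $-x$ is $\rho/2$-approximate for $v$.

For $q>2$, apply Theorem 1 with $p=2$ and $k=3$. As $1+T_3(z)=(z+1)(2z-1)^2$, we have $\Lambda(q,2,3)=q(2q-3)^2/2$. ∎

## 3 Back to the Original Reduction

In this section, $q>p\ge k\ge2$.

### 3.1 An Upper Bound for Numbers $\gamma(q,p,k)$

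The designs of [3] are pairs $(\Psi,\Phi)$ of $R\times q$ arrays over $[q]$ such that:

1. every row of $\Psi$ uses at most $p$ symbols;
2. $R^*\ge1$ rows of $\Phi$ equal $(1,\dots,q)$;
3. on any $k$ columns, $\Psi$ and $\Phi$ have the same multiset of rows.

The number $\gamma(q,p,k)$ is the largest possible ratio $R^*/R$, and [3, Theorem 1] gives a D-reduction with this expansion. Our Theorem 1 implies this sharper form of Corollary 1 as well.

**Proposition 1.** *For all integers $q>p\ge k\ge2$, we have $\gamma(q,p,k)\le1/\Lambda(q,p,k)$.*

*Proof.* As in [4, Proposition 1], consider the number $\nu(u)$ of indices $c$ with $u_c=c$ in a row $u$. Let

$$F(u)=\tfrac12\big(1+T_k(2\nu(u)/p-1)\big).$$

This is a polynomial of degree at most $k$ in the indicators of the events $u_c=c$. By condition 3, it has the same sum over the rows of both arrays. Now $F\ge0$ everywhere, and $F(1,\dots,q)=\Lambda$. On the rows of $\Psi$ we have $\nu\le p$, and thus $F\le1$. Hence $R^*\Lambda\le R$. ∎

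The inequality can be strict: $\gamma(4,3,3)=1/8$ by [3, 4], whereas $1/\Lambda(4,3,3)=27/196$.

### 3.2 A Direct Recursion for Restrictions to $S^n$

The reduction of [3] can itself be analysed without arrays. Put $b_0(d)=1$, and $b_h(d)=(d+h/2)^h$ for $h\ge1$. The binomial theorem gives $(a+\frac12)^h-(a-\frac12)^h\ge ha^{h-1}$ for $a>0$. With $a=d+(h-1)/2$, this reads

$$b_h(d-1)+h\,b_{h-1}(d)\le b_h(d),\qquad h,d\ge1.\tag{2}$$

Below, $|z|$ is the number of ones in a boolean vector $z$, and $\mathbf 1$ is the all-ones vector.

**Lemma 3.** *Let $r\ge h\ge0$ and $d\ge0$ be integers, let $M\ge0$, and let $g$ be a multilinear polynomial of degree at most $h$ on $\{0,1\}^{r+d}$. Assume that $g(z)\le M$ when $|z|\le r$, and that $g(z)\ge-M$ when $|z|<r$. Then $g(\mathbf 1)\le(h+1)\,b_h(d)\,M$.*

*Proof.* We use induction on $h+d$. If $h=0$ or $d=0$, then $g(\mathbf 1)\le M$, while $(h+1)b_h(d)\ge1$. Otherwise, the function $g(\cdot,0)$ satisfies the hypotheses with $(r,h,d-1,M)$, and the function $g(\cdot,1)-g(\cdot,0)$ satisfies them with $(r-1,h-1,d,2M)$. Adding the two resulting bounds gives

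$$g(\mathbf 1)\le\big((h+1)\,b_h(d-1)+2h\,b_{h-1}(d)\big)M.$$

We conclude by $2\le h+1$ and (2). ∎

**Theorem 2.** *Let $q>p\ge k\ge2$, and let $I$ be an instance of $k$CSP-$q$. For each $S\in\mathcal P$, take a $\rho$-approximate solution of the restriction of $I$ to $S^n$. The best of these $\binom qp$ solutions is $\rho/(q-p+k/2)^k$-approximate on $I$.*

*Proof.* Let $f=v(I,\cdot)-\mathrm{wor}(I)\ge0$, and let $M$ be the maximum of $f$ over the solutions that use at most $p$ symbols. On a set $S^n$ where $M$ is attained, a $\rho$-approximate solution satisfies $f\ge\rho M$. So it suffices to show, for $0\le d\le q-p$, that $f(x)\le b_k(d)M$ whenever $x$ uses at most $p+d$ symbols.

This holds for $d=0$, since $b_k(0)\ge1$. Let $d\ge1$ and $s=p+d$, and rename the symbols so that $x\in[s]^n$. For $z\in\{0,1\}^{s-1}$ and $c\in\{1,s\}$, define

$$x(z,c)_j=\begin{cases}c&\text{if }x_j=s,\\ x_j&\text{if }x_j<s\text{ and }z_{x_j}=1,\\ s&\text{otherwise.}\end{cases}$$

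These solutions correspond to the rows inserted in [3, Table 2]. Lemma 3 spares us from computing their multiplicities.

Let $g(z)=f(x(z,s))-f(x(z,1))$. A constraint that reads no index $j$ with $x_j=s$ cancels in this difference, and any other constraint depends on at most $k-1$ bits of $z$. So $g$ has degree at most $k-1$. Moreover, $x(z,s)$ uses at most $|z|+1$ symbols, and $x(z,1)$ at most $|z|+2$. As $f\ge0$, Lemma 3 applies with $r=p-1$ and $h=k-1$.

Finally, $x(\mathbf 1,s)=x$ and $x(\mathbf 1,1)\in[s-1]^n$. By induction on $d$ and (2),

$$f(x)=f(x(\mathbf 1,1))+g(\mathbf 1)\le\big(b_k(d-1)+k\,b_{k-1}(d)\big)M\le b_k(d)\,M.\qquad∎$$

## 4 Concluding Remarks

The two reductions differ in one respect. In [3], all variables share one subalphabet, so a constraint never sees more than $p$ distinct symbols. This is where the assumption $p\ge k$ comes from. In (1), the subalphabets are independent, which removes the obstruction and makes the analysis univariate. The price is a constant factor in size: one instance with at most $N^km$ constraints, instead of $N$ instances with $m$ constraints each.

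We have not reproved the existence of the designs of [3, 4], which are of independent combinatorial interest. Proposition 1 shows that they are not needed to obtain the expansion $\gamma(q,p,k)$.

Lastly, any surjection $[q]\to[2]$ turns an instance of $k$CSP-2 into an instance of $k$CSP-$q$ with the same solution values. Together with Theorem 1, this shows that for all constants $k,q\ge2$, $k$CSP-$q$ is approximable within a constant differential factor if and only if $k$CSP-2 is. This is the case for $k\le3$. We do not decide the question for $k\ge4$.
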